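# The Exact Price of Evil Teachers for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) is trained on data from $k$ teachers who supply $n$ examples each, and a fraction $\alpha$ of the teachers are malicious. Dekel and Shamir (2009) bounded the resulting sub-optimality by a quantity that does not vanish however much data is collected. We determine the best possible guarantee. For instances of norm at most $R$, regularization parameter $\lambda$, $\kappa=R^2/\lambda\ge16$ and $\alpha\le 0.49$, the minimax sub-optimality of the expected SVM objective is, up to universal constants,

$$\min\Big\{1,\ \ \frac{\kappa}{kn}+\min\Big\{\frac{\kappa\alpha^2}{n},\ \frac{\kappa^{1/3}\alpha^{4/3}}{n^{2/3}}\Big\}+\frac{\kappa\alpha^2}{n^2}\Big\}.$$

The rate does not depend on the dimension, and it can be polynomially smaller than the rates given by Byzantine optimization and adversarial multi-source learning. A second algorithm attains it up to logarithmic factors in polynomial time, when the malicious teachers do not see the other teachers' data.

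## 1. Introduction

Large training sets are often assembled from many contributors, whom we call teachers. A crowd worker may label carelessly, and a user of a search engine may click with the aim of promoting a page. The learner knows which teacher supplied each example, but it has no trusted data and sees each instance labeled once. How much accuracy must it lose?

Dekel and Shamir (2009) studied this question for the SVM. Their algorithm limits the average dual variable of each teacher. Suppose that each teacher has $n$ examples and that a fraction $\alpha$ of the teachers are evil. Their main theorem (Theorem 2) bounds the sub-optimality on the good teachers' data by a quantity of order

$$\alpha(1+B)\big(V+\epsilon/\sqrt n\big).\tag{1}$$

Here $B$ is $R$ times the norm of the optimal classifier, and $V$ is the fraction of good examples with margin at most $1+(1+B)\alpha/(1-\alpha)$. The theorem has a side condition, which they verify when the tuning parameter $\epsilon$ exceeds $\alpha\sqrt n$. Thus neither term of (1) need vanish as $n$ grows.

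Later work showed that the damage can decay with $n$. Qiao and Valiant (2018) found the rate $\alpha/\sqrt n$ for discrete distributions, and Jain and Orlitsky (2020) extended it to VC classes up to logarithms. Two general results are closest to ours. Write $\kappa=R^2/\lambda$.

- The filter of Konstantinov et al. (2020), applied to the ball that contains the SVM solution, pays $\tilde O(\alpha\sqrt{\kappa/n})$ for a set of evil teachers fixed in advance.
- The Byzantine SGD of Alistarh et al. (2018) pays $\tilde O(\kappa\alpha^2/n)$. They show that this is nearly optimal over all strongly convex problems.

Yin et al. (2018) and Zhu et al. (2023) give dimension-dependent bounds for smooth losses. Wang et al. (2026) study Byzantine-robust sparse learning, including an SVM.

In this paper we show that the SVM has a different and smaller minimax rate, and we determine it up to constants. For example, take $\alpha$ constant, $\kappa=n$ and $k$ large. Both bounds above are then of constant order, while the true rate is $n^{-1/3}$. Our upper bound allows an adversary who sees all the data and replaces instances as well as labels. Our lower bound needs only the label-changing teachers of Dekel and Shamir. The algorithm behind the exact rate is not efficient, so we also give a polynomial-time one that loses logarithmic factors. The contribution is theoretical, and we report no experiments.

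## 2. Setting and Notation

Instances $x$ lie in the ball of radius $R$ of a separable Hilbert space, and labels $y$ lie in $\{-1,+1\}$. We represent an example by $z=yx/R$ and multiply classifiers by $R$. With $[a]_+=\max\{a,0\}$, the SVM loss and objective become

$$f(w;z)=\frac{\|w\|^2}{2\kappa}+[1-\langle z,w\rangle]_+,\qquad F(w)=\mathbb E_{z\sim\mathcal D}f(w;z).$$

We write $F(w|S)$ for the average of $f$ over a sample $S$. Let $w^\star$ minimize $F$, and let $B=\|w^\star\|$. By strong convexity, the sub-optimality satisfies

$$\Delta(w):=F(w)-F(w^\star)\ \ge\ \|w-w^\star\|^2/(2\kappa).\tag{2}$$

We work in $\mathcal W=\{w:\|w\|\le\kappa\}$, on which $f(\cdot;z)$ is $2$-Lipschitz. Lemma 1 shows that $w^\star\in\mathcal W$.

Clean samples $S'_1,\dots,S'_k$ of size $n$ are drawn i.i.d. from $\mathcal D$, and $m=kn$. An adversary inspects them, chooses at most $\alpha k$ evil teachers, and replaces their examples by arbitrary points of the unit ball. The learner receives the resulting samples $S_1,\dots,S_k$ and knows the bound $\alpha\le0.49$. The union of the good teachers' samples is $S^g$.

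The adversary is *blind* if, conditioned on the evil teachers and their examples, $S^g$ is still i.i.d. from $\mathcal D$. The evil teachers of Dekel and Shamir are blind and alter only labels. Unlike them, we assume equal sample sizes. Larger samples can be cut into blocks of size $n$, and discarding the remainders at most doubles the evil fraction of the data.

The learner may also know a bound $\phi\in(0,1]$ on $F(w^\star)$. The choice $\phi=1$ is always valid, since $F(0)=1$. Define

$$\sigma(r)^2=\phi\min\{r,r^2\},\qquad \mathrm{err}(r)=\frac{\alpha\sigma(r)}{\sqrt n}+\frac{\alpha r}{n},$$

$$\rho=\alpha\sqrt{\phi/n},\qquad \mathcal E=\min\{\kappa\rho^2,\ \kappa^{1/3}\rho^{4/3}\}+\frac{\kappa\alpha^2}{n^2}.$$

The letters $c,C$ denote positive universal constants that may change from line to line.

## 3. Outvoting Evil Teachers

We compare classifiers in pairs, as in the median-of-means tournaments of Lugosi and Mendelson (2016); see Chinot et al. (2019) for Lipschitz losses. A majority vote limits each teacher's influence. However, it estimates a median and not a mean, and the resulting bias does not shrink with $\alpha$. We therefore use the vote only for coarse comparisons.

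For fine comparisons, let $h(z)\in[-1,1]$ be a scaled difference of losses. The complex number $e^{i\arcsin h(z)}$ has modulus one and imaginary part $h(z)$. Its product over a teacher's sample has modulus one, whatever the teacher does. For a clean sample, the expected product is the $n$th power of a number whose imaginary part is exactly $\mathbb Eh$. So for small $\mathbb Eh$ we obtain a bounded statistic whose expectation has the correct sign. Characteristic functions were used earlier for robust mean estimation by Bahmani (2020).

Fix $\delta\in(0,1)$ and a sufficiently large universal constant $K$. For $s=0,1,\dots$, put

$$r_s=\frac{2^s\kappa}{\sqrt m},\qquad \Gamma_s=s+\ln\frac4\delta,\qquad \zeta_s=r_s\sqrt{\Gamma_s/m},$$

$$\theta_s=K\big(\sqrt n\,\sigma(r_s)+r_s+n\zeta_s\big),\qquad \tau_s=2\alpha+K^2n\zeta_s/\theta_s .$$

The *scale* of a pair $w,w'\in\mathcal W$ is the least $s$ with $\|w-w'\|\le r_s$. At this scale, define

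$$h(z)=\frac{f(w;z)-f(w';z)}{\theta_s},\qquad Y_t=\sum_{z\in S_t}h(z),\qquad T=\frac1k\sum_{t=1}^k\sin\Big(\sum_{z\in S_t}\arcsin h(z)\Big).$$

Note that $|h|\le2/K$, and that exchanging $w$ and $w'$ negates $Y_t$ and $T$. We say that $w'$ *refutes* $w$ if either of the following holds:

1. More than $k/2$ teachers have $Y_t>1/2$.
2. At most $k/2$ teachers have $Y_t<-1/2$, and $T>\tau_s$.

The algorithm returns an unrefuted $\hat w\in\mathcal W$ whose norm is within $r_0$ of the infimum over all unrefuted classifiers. If there is none, it returns $0$.

## 4. Theoretical Analysis

We first state and discuss the results, and then prove them.

**Theorem 1.** *Suppose $F(w^\star)\le\phi$, and let $B'=B+\kappa/\sqrt m$. Against any adversary, with probability at least $1-\delta$, both of the following hold:*

$$\Delta(\hat w)\le C\Big(\mathcal E+\frac{\kappa\ln(4/\delta)}{m}\Big),\tag{3}$$

$$\Delta(\hat w)\le C\Big(\mathrm{err}(B')+B'\sqrt{\frac{\ln(4m/\delta)}{m}}\Big).\tag{4}$$

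Bound (4) is the one to compare with (1). As $k$ grows, its limit is at most

$$C\alpha\Big(\sqrt{\frac{\phi B}{n}}+\frac Bn\Big).$$

Even for $\phi=1$, the term $\alpha(1+B)V$ has disappeared, the coefficient of $\alpha/\sqrt n$ has dropped from $1+B$ to $\sqrt B$, and there is no side condition.

Dekel and Shamir measure sub-optimality on $S^g$. Our bounds transfer to that quantity through the next proposition, which is essentially due to Sridharan et al. (2008).

**Proposition 1.** *For a blind adversary, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*

$$F(w|S^g)-\min_{w'}F(w'|S^g)\le2\Delta(w)+C\kappa\ln(4/\delta)/m .$$

The resulting bounds contain a sampling term, which (1) does not, so they need not improve on (1) for small training sets. Our optimality claim concerns $\Delta$, for which the next theorem shows that a sampling term is necessary.

**Theorem 2.** *Fix any $k$, $n$, $\alpha$ and any learner.*

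*(a) If $\kappa\phi\ge16$, there are a one-dimensional distribution with $F(w^\star)\le\phi$ and a blind adversary who alters only labels, such that $\Delta(\hat w)\ge c\min\{\phi,\mathcal E\}$ with probability at least $0.4$.*

*(b) With no evil teachers, there is a distribution in dimension $2m$ such that $\Delta(\hat w)\ge c\min\{1,\kappa/m\}$ with probability at least $1/2$.*

Take $\phi=1$ and recall that $\Delta(0)\le1$. The two theorems give the minimax rate stated in the abstract, at confidence $2/3$. The price of the evil teachers has three regimes:

| Range of $\kappa$ | Order of $\mathcal E$ |
|---|---|
| $\kappa\le\sqrt n/\alpha$ | $\kappa\alpha^2/n$ |
| $\sqrt n/\alpha\le\kappa\le n^2/\alpha$ | $\kappa^{1/3}\alpha^{4/3}/n^{2/3}$ |
| $\kappa\ge n^2/\alpha$ | $\kappa\alpha^2/n^2$ |

A sharper analysis of the Dekel–Shamir algorithm could not give this rate. Let every instance equal $1$. Let the good labels have mean $\alpha$, and let $\alpha k$ evil teachers draw labels with mean $\alpha-1$. The average label $\bar y$ tends to $0$ as $m\to\infty$. Once $\kappa|\bar y|<1$, the plain SVM returns $\kappa\bar y$ with all dual variables equal. These variables satisfy the added constraints, so their algorithm also returns $\kappa\bar y$. Its sub-optimality tends to $\Delta(0)\ge\frac12\min\{\alpha,\kappa\alpha^2\}$, regardless of $n$.

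We turn to the proofs. The first lemma is the source of the new regimes: far from $w^\star$, the variance of a loss difference with small mean grows only linearly in the distance.

**Lemma 1.** *We have $w^\star\in\mathcal W$. Suppose $\|w-w^\star\|\le r$, and let $X(z)$ satisfy $|X|\le2r$ and $X(z)\ge f(w;z)-f(w^\star;z)$. Then*

$$\mathbb EX^2\le2r\,\mathbb EX+16\sigma(r)^2 .$$

*Proof.* The optimality condition gives $w^\star=\kappa\,\mathbb E[a(z)z]$, where $a(z)\in[0,1]$ equals $1$ if $\langle z,w^\star\rangle<1$ and $0$ if $\langle z,w^\star\rangle>1$. With $\bar a=\mathbb Ea$, we get $\|w^\star\|\le\kappa\bar a\le\kappa$. Also,

$$\mathbb E[1-\langle z,w^\star\rangle]_+=\mathbb E\big[a(z)(1-\langle z,w^\star\rangle)\big]=\bar a-\|w^\star\|^2/\kappa,$$

so $\bar a\le2F(w^\star)\le2\phi$.

Since $f\ge0$, we have $[-X]_+\le f(w^\star;z)$. Since $w^\star/\kappa-a(z)z$ is a subgradient of $f(\cdot;z)$ at $w^\star$, we also have $[-X]_+\le r(\bar a+a(z))$. Hence $\mathbb E[-X]_+\le4\phi\min\{1,r\}$. Finally,

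$$\mathbb EX^2\le2r\,\mathbb E|X|=2r\,\mathbb EX+4r\,\mathbb E[-X]_+ .\qquad\square$$

**Lemma 2.** *For $r\ge0$ and $0<\eta\le1$, we have $\mathrm{err}(r)\le\eta r^2/\kappa+2\mathcal E/\eta$.*

*Proof.* We have $\mathrm{err}(r)=\rho\min\{r,\sqrt r\}+\alpha r/n$. Apply $ar\le\eta r^2/(2\kappa)+\kappa a^2/(2\eta)$ with $a=\rho$ and with $a=\alpha/n$. In addition, if $\rho\sqrt r>\eta r^2/(2\kappa)$, then $\sqrt r<(2\kappa\rho/\eta)^{1/3}$, so $\rho\sqrt r\le(2\kappa/\eta)^{1/3}\rho^{4/3}$. Combining these bounds proves the claim. $\square$

**Lemma 3.** *Let $U\subseteq\mathcal W$ lie within distance $r$ of $w^\star$, and let $h_w=(f(w;\cdot)-f(w^\star;\cdot))/\theta$ for some $\theta>0$. Let $\chi$ be $2$-Lipschitz on $[-2r/\theta,2r/\theta]$ and let $\psi$ be $1$-Lipschitz, with $\chi(0)=\psi(0)=0$. Put*

$$V_t(w)=\sum_{z\in S'_t}\chi(h_w(z))-a(w),$$

*where $a(w)$ is deterministic and $|\mathbb EV_t(w)|\le b$ on $U$. For $\Gamma\ge1$, with probability at least $1-e^{-\Gamma}$,*

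$$\sup_{w\in U}\Big|\frac1k\sum_t\psi(V_t(w))-\mathbb E\psi(V_1(w))\Big|\le C\Big(\frac{nr}{\theta}\sqrt{\frac\Gamma m}+\frac b{\sqrt k}\Big).$$

*Proof.* Let $\xi_i$ be independent random signs. We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12): for $\ell$-Lipschitz functions $\varphi_i$ vanishing at $0$, and $u$ ranging over a bounded set,

$$\mathbb E\sup_u\Big|\sum_i\xi_i\varphi_i(u_i)\Big|\le2\ell\,\mathbb E\sup_u\Big|\sum_i\xi_iu_i\Big|.$$

By symmetrization over teachers and contraction, the expected supremum in the lemma is at most

$$\frac4k\mathbb E\sup_w\Big|\sum_t\xi_tV_t\Big|\le\frac4k\mathbb E\sup_w\Big|\sum_t\xi_t(V_t-\mathbb EV_t)\Big|+\frac{4b}{\sqrt k}.$$

Given the signs, the last sum consists of $m$ independent centered terms. Symmetrizing over examples and contracting $\chi$ bounds its expected supremum by $8\,\mathbb E\sup_w|\sum_{i\le m}\xi_ih_w(z_i)|$.

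In $\theta h_w(z_i)$, the hinge part is a $1$-Lipschitz function of $\langle z_i,w-w^\star\rangle$ vanishing at $0$. The regularization part does not depend on $i$ and has absolute value at most $r$. Therefore $\mathbb E\sup_w|\sum_i\xi_ih_w(z_i)|\le3r\sqrt m/\theta$.

Changing one example changes the supremum in the lemma by at most $8r/(k\theta)$. McDiarmid's inequality and $\sqrt m/k=n/\sqrt m$ complete the proof. $\square$

*Proof of Theorem 1.* Fix a scale $s$ and omit it from the notation. Let $\mu(w)=n\Delta(w)/\theta$ and

$$U=\{w\in\mathcal W:\ \|w-w^\star\|\le r,\ \mu(w)\le1\}.$$

Let $Y_t(w)$ and $T(w)$ be the statistics of the pair $(w,w^\star)$, computed with this $\theta$. For $w\in U$, Lemma 1 gives

$$n\,\mathbb Eh_w^2\le2/K+16/K^2\le3/K.\tag{5}$$

*The vote.* Apply Lemma 3 with $\chi$ the identity, $\psi=|\cdot|$, $a=\mu$ and $b=0$. Together with (5), it shows that on the clean samples, for all $w\in U$,

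$$\frac1k\sum_t|Y_t(w)-\mu(w)|\le\sqrt{3/K}+C/K<1/200 .$$

So fewer than $k/100$ clean samples deviate by $1/2$ or more. At most $0.49k$ samples are replaced. Hence, on the observed data and for all $w\in U$,

$$\text{more than }k/2\text{ teachers have }|Y_t(w)-\mu(w)|<1/2.\tag{6}$$

*The sine statistic.* For $w\in U$, let

$$\omega=\mathbb Ee^{i\arcsin h_w}=\mathbb E\sqrt{1-h_w^2}+i\mu/n .$$

We have $|\omega|\le1$, and $\operatorname{Re}\omega\ge1-3/(Kn)$ by (5). Thus $|\omega|^n\ge3/4$, and

$$\mu/n\le\sin(\arg\omega)\le\arg\omega\le\tan(\arg\omega)\le4\mu/(3n).$$

Since $4\mu/3<\pi/2$, the expectation of $T(w)$ on clean data is

$$\operatorname{Im}\omega^n\ge\tfrac34\sin\mu\ge\mu/2 .$$

Apply Lemma 3 with $\chi=\arcsin$, $\psi=\sin$ and $a=0$. We may take $b=2$, by (5) and $|\arcsin h-h|\le h^2$. As $\sigma(r)\le r$ and $n\zeta\ge r\sqrt{n/k}$, we have $1/\sqrt k\le3Kn\zeta/\theta$. So the deviation in Lemma 3 is at most $K^2n\zeta/\theta$ for large $K$. The adversary changes $T$ by at most $2\alpha$. Hence, for all $w\in U$,

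$$T(w)\ge\mu(w)/2-\tau.\tag{7}$$

Since $\sum_s2e^{-\Gamma_s}\le\delta$, we may assume that (6) and (7) hold at every scale.

*The comparisons.* Take any $w\in\mathcal W$, and use the scale of $(w,w^\star)$.

Suppose $\mu(w)\ge1$. By continuity, the segment from $w^\star$ to $w$ contains a point $\tilde w\in U$ with $\mu(\tilde w)=1$. By (6), a majority of teachers have $Y_t(\tilde w)>1/2$. Each $Y_t$ is convex and vanishes at $w^\star$, so these teachers have $Y_t(w)>1/2$. Thus $w^\star$ refutes $w$, and neither rule lets $w$ refute $w^\star$.

Suppose $\mu(w)<1$. By (6), a majority have $Y_t(w)>-1/2$, and by (7), $T(w)\ge-\tau$. Again $w$ does not refute $w^\star$. Moreover, $w^\star$ refutes $w$ unless $T(w)\le\tau$, in which case $\mu(w)\le4\tau$.

It follows that $w^\star$ is unrefuted, so the output $\hat w$ is unrefuted too. If $s$ is the scale of $(\hat w,w^\star)$, then

$$\Delta(\hat w)\le4\tau_s\theta_s/n\le C_1\big(\mathrm{err}(r_s)+\zeta_s\big)\tag{8}$$

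for a universal constant $C_1$.

*The rates.* If $(w,w^\star)$ has scale $s$, then (2) gives $r_s^2\le\kappa^2/m+8\kappa\Delta(w)$. For fixed $\eta>0$ there is also a constant $C_\eta$ such that

$$\zeta_s=\frac\kappa m2^s\sqrt{s+\ln(4/\delta)}\le\frac{\eta r_s^2}\kappa+C_\eta\frac{\kappa\ln(4/\delta)}m .$$

Using this and Lemma 2 with $\eta=1/(32C_1)$, we get

$$C_1\big(\mathrm{err}(r_s)+\zeta_s\big)\le\frac{\Delta(w)}2+C\Big(\mathcal E+\frac{\kappa\ln(4/\delta)}m\Big).\tag{9}$$

Inequalities (8) and (9) prove (3).

Since $w^\star$ is unrefuted, $\|\hat w\|\le B+r_0$, and so $r_s\le4B'$. Also $r_s\le4\kappa$, so $\Gamma_s\le C\ln(4m/\delta)$. Substituting in (8) and using $\mathrm{err}(4r)\le4\,\mathrm{err}(r)$ proves (4). $\square$

*Proof of Proposition 1.* Condition on the evil teachers. Apply Lemma 3 at every scale to $S^g$, viewed as at least $m/2$ samples of size one, with $\theta=1$, $\chi$ and $\psi$ the identity, and $a=\Delta$. Then use (9) with $\alpha=0$; it holds for any constant $C_1\ge1$. For all $w\in\mathcal W$ we obtain

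$$\big|F(w|S^g)-F(w^\star|S^g)-\Delta(w)\big|\le\Delta(w)/2+C\kappa\ln(4/\delta)/m .$$

Apply this to $w$ and to the minimizer of $F(\cdot|S^g)$. The latter lies in $\mathcal W$ by Lemma 1 applied to the empirical distribution. $\square$

*Proof of Theorem 2.* (a) We may assume $\alpha>0$. Set

$$d=\frac1{40}\min\Big\{\sqrt{\phi/\kappa},\ \max\big\{\alpha/n,\ \min\{\rho,(\rho^2/\kappa)^{1/3}\}\big\}\Big\},$$

so that $\kappa d^2\ge c\min\{\phi,\mathcal E\}$. Put

$$q=\phi/4,\qquad b=1+\kappa d,\qquad p_1=q/b-1/\kappa,\qquad p_0=p_1-d .$$

From $\kappa d^2\le\phi/16$ and $\kappa\phi\ge16$ we get $d\le\phi/16$, $b\le\kappa q/2$ and $bd\le\phi/8$. Hence $p_1\ge\phi/(8b)\ge d$, and $p_0\ge0$.

For $i=0,1$, let $\mathcal D_i$ give mass $q$ to $(x,y)=(1/b,+1)$, mass $p_i$ to $(1,-1)$, and the remaining mass to $(1,+1)$. The two distributions have the same instance marginal. Both satisfy $F_i(1)\le1/(2\kappa)+3q\le\phi$.

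On $[1,b]$ the derivative of $F_i$ is $w/\kappa-q/b+p_i$. So the minimizer is $1$ under $\mathcal D_1$ and $b$ under $\mathcal D_0$. By (2), every $w$ has sub-optimality at least $\kappa d^2/8$ under one of them.

We now use the standard mixture argument, as in Qiao and Valiant (2018). Given a teacher's instances, let $P_i$ be the law of the labels under $\mathcal D_i$. Its random part is a product of at most $n$ Bernoulli laws with parameter $p_i/(1-q)\le1/3$. The $\chi^2$-divergence per factor is at most $2d^2/p_1\le16bd^2/\phi$. By coupling and by Pinsker's inequality,

$$\mathrm{TV}(P_0,P_1)\le\min\big\{2nd,\ \sqrt{8nbd^2/\phi}\big\}\le\alpha/10=:\beta .$$

The last step holds because either $d\le\alpha/(40n)$, or $bd^2=d^2+\kappa d^3\le2\rho^2/40^2$.

The measure $(1-\beta)\max\{P_0,P_1\}$ has mass at most $1$, so some probability measure $P$ dominates it. Under $\mathcal D_i$, make each teacher evil independently with probability $\beta$, and let evil teachers draw labels from $(P-(1-\beta)P_i)/\beta$. The data then have the same law for $i=0$ and $i=1$. So for one value of $i$, the learner's sub-optimality is at least $\kappa d^2/8$ with probability at least $1/2$.

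To respect the budget, the adversary does nothing if more than $\alpha k$ teachers were selected. By Markov's inequality this has probability at most $0.1$.

(b) By shrinking the instances, we may assume $\kappa\le2m$. Let $x$ be uniform on $2m$ orthonormal vectors, whose labels $y_j$ are fixed in advance by fair coins. Then $w^\star_j=y_j\kappa/(2m)$. At least $m$ of the vectors are unobserved. With probability at least $1/2$, at least $m/2$ of these have $\hat w_jy_j\le0$, and then (2) gives $\Delta(\hat w)\ge\kappa/(16m)$. Some fixed labeling therefore has the stated property. $\square$

## 5. A Second Algorithm

The tournament ranges over all pairs of classifiers. We now give an efficient algorithm for blind adversaries, who may still alter instances as well as labels. Let $\Lambda=\lceil C_0\ln(2m/\delta)\rceil$ for a sufficiently large universal constant $C_0$.

**Theorem 3.** *Suppose $F(w^\star)\le\phi$, $k\ge\Lambda^2$, and the adversary is blind. The algorithm below returns $\hat w$ such that, with probability at least $1-\delta$,*

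$$\Delta(\hat w)\le\Lambda^{C}\big(\mathcal E+\kappa/m\big).$$

*It uses $\mathrm{poly}(m)$ kernel evaluations, real operations, and exponentials of matrices of size $\mathrm{poly}(m)$.*

Like Alistarh et al. (2018), we run stochastic gradient descent and monitor running sums of the teachers' gradients. A bound on the norms of these sums cannot exploit Lemma 1, which gives small variance only in the unknown direction of $w^\star$. We therefore compare the squares of the sums with their quadratic variations, in all directions at once.

Related variance comparisons appear in Jain and Orlitsky (2020), and matrix-exponential outlier scores in Dong et al. (2019). We also borrow restarts from Hazan and Kale (2014), and the removal of conflicting pairs from secure computation (Hirt et al., 2000).

Below, $a\lesssim b$ means $a\le\Lambda^Cb$. The algorithm runs in epochs, each with a center $w_0\in\mathcal W$ and a radius $r$. Set

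$$J=\lfloor k/\Lambda^2\rfloor,\qquad \beta=\max\{\alpha,k^{-1/2}\}\le\tfrac12,\qquad L=16\Lambda^5,$$

$$\gamma=\frac{\beta}{4nL^2},\qquad \theta^2=1+\frac{n\sigma(r)^2}{r^2}+\frac{4nL}{\beta^2k}.$$

**Monitors.** A monitor watches $J$ streams of vectors for $n$ rounds. In each round, every stream takes one turn, in a fixed order. Stream $j$ has a vector $M_j$ and scalars $q_j,s_j$, and the monitor has a self-adjoint operator $Z$. All of these start at zero. At a turn of stream $j$, the monitor does the following.

1. It computes $\Upsilon=m+1+\operatorname{tr}(e^{\gamma Z}-I)$ and $W=e^{\gamma Z}/\Upsilon$. It *objects* if $\langle M_j,WM_j\rangle>L^2\theta^2$ or $q_j>\theta^2$.
2. It receives a vector $d$ with $\|d\|\le1$, and forms
$$G=M_jd^\top+dM_j^\top,\qquad P=L^2dd^\top+M_jM_j^\top/n .$$
3. It adds $G-\beta P$ to $Z$, $\operatorname{tr}(WG)$ to $s_j$, $\langle d,Wd\rangle$ to $q_j$, and $d$ to $M_j$.
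4. It raises an *alarm* on stream $j$ if $\|M_j\|>\Lambda\sqrt n$ or $s_j>\Lambda L\theta^2$.

The input must be $d=0$ at a turn with an objection, and at every turn of a stream after an alarm on it.

**An epoch.** Each epoch uses $J$ fresh committees of $\Lambda$ teachers. All committees are disjoint and are drawn uniformly at random by the learner. There are enough teachers for $\Lambda$ epochs.

There is one monitor for each of the $\binom\Lambda2$ pairs of seats. Its stream $j$ compares the two teachers who occupy those seats in committee $j$. Initially all teachers are active and $w=w_0$. In each of $n$ rounds, the committees take turns.

If any monitor objects, the turn is *idle* and all monitors receive $0$. Otherwise, each active member $t$ supplies an unused example $z$. Let $g_t$ be a subgradient of $f(\cdot;z)$ at $w$, chosen by a fixed rule, and put

$$\xi_t=\tfrac18\big(\langle g_t,w-w_0\rangle/r,\ g_t\big),\qquad \Phi_t=(\xi_t,\ \xi_t\otimes\xi_t).$$

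Then $\|\Phi_t\|\le1/2$. The monitor of a pair $t,t'$ receives $\Phi_t-\Phi_{t'}$ if both are active, and $0$ otherwise. The new $w$ is the projection of

$$w-\frac r{2\Lambda\sqrt m}\sum_tg_t$$

onto $\{w'\in\mathcal W:\|w'-w_0\|\le r\}$. Alarms are then processed one at a time: if both teachers of an alarmed stream are still active, both are dismissed.

The epoch returns the average $\bar w$ of the points at which subgradients were taken, one per non-idle turn. If there are none, it returns $w_0$.

**Restarts.** Begin with $w_0=0$ and $r=\kappa$. After an epoch, output $\bar w$ if $r^2/(16\kappa)\le\Lambda^{C_2}(\mathcal E+\kappa/m)$, where $C_2$ is the constant in (15) below. Otherwise set $w_0=\bar w$, halve $r$, and continue. The rule applies once $r\le\kappa/\sqrt m$, so there are at most $\Lambda$ epochs.

The analysis rests on the following property of a single monitor.

**Lemma 4.** *Suppose that all streams are clean except for a fixed set of at most $\beta k$ dirty streams, where clean means that each input is symmetrically distributed given the past. Fix $v$ with $\|v\|\le1$, and let $Q_j$ be the sum of $\langle d,v\rangle^2$ over the turns of stream $j$. With probability at least $1-Cme^{-\Lambda}$:*

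*(a) No clean stream has an alarm.*

*(b) There are at most $nJ/\Lambda^2$ objections.*

*(c) At the end,*
$$\sum_{j\text{ dirty}}\langle M_j,v\rangle^2\lesssim\beta k\theta^2+\beta\sum_jQ_j+\sum_{j\text{ dirty}}Q_j .$$

*Proof.* If real variables $b_i$ are conditionally symmetric and $\nu>0$, then $\exp\sum_i(\nu b_i-\nu^2b_i^2/2)$ is a supermartingale, because $\cosh y\le e^{y^2/2}$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$, at all times

$$\sum_ib_i\le\frac\nu2\sum_ib_i^2+\frac\Lambda\nu.\tag{10}$$

The inputs span a space of dimension at most $m$, which contains the range of $Z$. Hence $\Upsilon\ge\max\{1,e^{\gamma\lambda_{\max}(Z)}\}$ and $0\preceq W\preceq I$.

*Scores.* By Cauchy–Schwarz and the objection rule, the increment $b=\operatorname{tr}(WG)=2\langle M_j,Wd\rangle$ satisfies $b^2\le4L^2\theta^2\langle d,Wd\rangle$. The objection and alarm rules therefore ensure that, always,

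$$q_j\le2\theta^2,\qquad\|M_j\|\le2\Lambda\sqrt n,\qquad s_j\le2\Lambda L\theta^2 .$$

In particular, $\sum b^2\le8L^2\theta^4$ along each stream.

Apply (10), with the optimal fixed $\nu$, to each clean stream and to all clean streams together. At all times, each clean score is at most $4\sqrt\Lambda L\theta^2\le\Lambda L\theta^2$. Their sum is at most $4\sqrt{J\Lambda}L\theta^2\le\beta k\Lambda L\theta^2$.

A Hilbert-space martingale with $n$ increments of norm at most $1$ ever exceeds norm $\Lambda\sqrt n$ with probability at most $2e^{-\Lambda^2/2}$ (Pinelis, 1994). This completes (a). Adding the dirty streams gives $\sum_js_j\le3\beta k\Lambda L\theta^2$ at all times.

*Potential.* For every vector $u$,

$$\|Gu\|^2\le2\|M_j\|^2\langle d,u\rangle^2+2\langle M_j,u\rangle^2\le2n\langle u,Pu\rangle.\tag{11}$$

Also $\|P\|\le2L^2$. So $D=G-\beta P$ satisfies

$$D^2\preceq2G^2+2\beta^2P^2\preceq2nL^2P,\qquad \gamma^2D^2\preceq\gamma\beta P/2\preceq I .$$

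Therefore $e^{\gamma D}\preceq I+\gamma D+\gamma^2D^2\preceq I+\gamma(G-\beta P/2)$.

Apply the Golden–Thompson inequality $\operatorname{tr}e^{\gamma(Z+D)}\le\operatorname{tr}(e^{\gamma Z}e^{\gamma D})$ on the span of the inputs. It shows that a turn increases $\ln\Upsilon$ by at most $\gamma\operatorname{tr}(W(G-\beta P/2))$. Summing over turns and using the definition of $\theta$, at all times

$$\frac{\ln\Upsilon}\gamma+\frac\beta2\sum\operatorname{tr}(WP)\le\frac{\ln(m+1)}\gamma+\sum_js_j\le4\beta k\Lambda L\theta^2=:\mathcal B.\tag{12}$$

An objection of the first kind contributes more than $L^2\theta^2/n$ to $\sum\operatorname{tr}(WP)$ through the second term of $P$. A stream with $q_j>\theta^2$ has contributed more than $L^2\theta^2$ through the first term, and it causes at most $n$ objections. So the number of objections is at most

$$\frac n{L^2\theta^2}\cdot\frac{2\mathcal B}\beta=\frac{8nk\Lambda}L\le\frac{nJ}{\Lambda^2},$$

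where we used $k\le2\Lambda^2J$. This proves (b).

*A fixed direction.* Let $Q=\sum_jQ_j$, and let $\Pi$ be the sum of $\langle v,Pv\rangle$ over all turns. Let $H$ be the maximum of $\sum_j\langle M_j,v\rangle^2$ over the ends of rounds. Then $\Pi\le L^2Q+H$.

A turn increases $\langle M_j,v\rangle^2$ by $\langle v,Gv\rangle+\langle d,v\rangle^2$. By (12), $\langle v,Zv\rangle\le\mathcal B$ at all times. Hence $H\le\mathcal B+\beta\Pi+Q$. Since $\beta\le1/2$, we get

$$\Pi\le2(L^2+1)Q+2\mathcal B .$$

The sum of $\langle v,Gv\rangle$ over all turns is at most $\mathcal B+\beta\Pi$. By (10) with $\nu=\beta/n$, and by (11), its sum over the turns of clean streams is at least $-\beta\Pi-n\Lambda/\beta\ge-\beta\Pi-\mathcal B$. Subtracting,

$$\sum_{j\text{ dirty}}\big(\langle M_j,v\rangle^2-Q_j\big)\le2\mathcal B+2\beta\Pi ,$$

which gives (c). $\square$

*Proof of Theorem 3.* By Hoeffding's inequality for sampling without replacement, a given committee lacks a strict good majority with probability at most $e^{-c\Lambda}$. Assume that all committees have one.

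Consider an epoch with $\|w_0-w^\star\|\le r$. Condition on the evil teachers and their data, on the committees, and on the earlier epochs. A stream between two good teachers is clean. A teacher occurs in at most one stream of each monitor, so each monitor has at most $\beta k$ other streams, which we call dirty.

Let $v=\frac12(1,(w_0-w^\star)/r)$, $v_1=(v,0)$ and $v_2=(0,v\otimes v)$. For each example used, put

$$X=\langle\Phi_t,v_1\rangle=\frac{\langle g_t,w-w^\star\rangle}{16r}.$$

Then $\langle\Phi_t,v_2\rangle=X^2$ and $|X|\le1/4$. For a good example, let $\mu$ be the mean of $X$ given the past. Convexity and Lemma 1, with radius $2r$, give

$$\mu\ge\frac{\Delta(w)}{16r}\ge0,\qquad\mathbb E[X^2\mid\text{past}]\le\mu+\theta^2/n .$$

Let $N_t$ be the sum of $X^2$ over the examples used from teacher $t$. For good $t$, let $A_t$ be the corresponding sum of $\mu$, and let $A=\sum_{t\text{ good}}A_t$. Our goal is to bound $A$.

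*Good teachers.* Given the past, $\mathbb Ee^{X^2}\le e^{2\mu+2\theta^2/n}$. Since $\theta\ge1$, we also have

$$\mathbb Ee^{-X/\theta}\le1-\mu/\theta+(\mu+\theta^2/n)/\theta^2\le e^{1/n}.$$

By the inequalities of Ville and Azuma, each of the following fails with probability at most $e^{-\Lambda}$:

- For a given good teacher, $N_t\le2A_t+2\theta^2+\Lambda$.
- For a given good teacher, every partial sum of $X$ is at least $-(\Lambda+1)\theta$.
- The sum of $X$ over all good examples is at least $A-\Lambda\sqrt m$.

Assume all of these, and the conclusions of Lemma 4 for every monitor and for both $v_1$ and $v_2$.

*Evil teachers.* By Lemma 4(a), each dismissed pair contains an evil teacher. So every committee has a good member who stays active to the end. Fix one, and call it the anchor.

Let $U$ be the sum of the final values of $|\langle M_j,v_1\rangle|+|\langle M_j,v_2\rangle|$ over the dirty streams of all monitors. Consider the stream between an evil teacher $t$ and its anchor $t'$. It records their difference at exactly the turns in which $t$ supplies an example, and these form an initial segment of the anchor's turns. If $M$ is the final vector of this stream, then

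$$\sum_{\text{examples of }t}X\ge-(\Lambda+1)\theta-|\langle M,v_1\rangle|,\qquad N_t\le N_{t'}+|\langle M,v_2\rangle| .$$

Projected gradient descent with step $\eta$ and at most $m$ gradients of norm at most $2\Lambda$ has linear regret at most $r^2/(2\eta)+2\eta\Lambda^2m$ against $w^\star$ (Zinkevich, 2003). With our step size, the sum of $X$ over all examples is therefore at most $\Lambda\sqrt m$. Separating good from evil examples, and using $\sqrt m\le\beta k\theta$, we obtain

$$A\lesssim\beta k\theta+U.\tag{13}$$

An anchor serves at most $\Lambda$ evil teachers. So every set $I$ of teachers satisfies

$$\sum_{t\in I}N_t\lesssim|I|\theta^2+A+U.\tag{14}$$

*Solving for $A$.* For a stream between $t$ and $t'$, we have $Q_j\le2(N_t+N_{t'})$ in direction $v_1$. The same holds in direction $v_2$, because $X^4\le X^2$. The dirty streams of one monitor involve at most $2\beta k$ teachers. Thus Lemma 4(c) and (14) give, for each monitor and $i=1,2$,

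$$\sum_{j\text{ dirty}}\langle M_j,v_i\rangle^2\lesssim\beta k\theta^2+A+U .$$

By Cauchy–Schwarz and (13),

$$U^2\lesssim\beta k\big(\beta k\theta^2+A+U\big)\lesssim(\beta k\theta)^2+\beta kU .$$

Hence $U\lesssim\beta k\theta$, and so $A\lesssim\beta k\theta$.

By Lemma 4(b), at least $nJ/2\ge m/(4\Lambda^2)$ turns are not idle. At each of them the anchor contributes at least $\Delta(w)/(16r)$ to $A$. By convexity,

$$\Delta(\bar w)\lesssim\frac{r\beta\theta}n\lesssim\frac{\beta\sigma(r)}{\sqrt n}+\frac{\beta r}n+\frac r{\sqrt m}\lesssim\mathrm{err}(r)+\frac r{\sqrt m}.$$

Apply Lemma 2 and $r/\sqrt m\le\eta r^2/\kappa+\kappa/(\eta m)$, with $1/\eta$ a sufficiently large power of $\Lambda$. For a universal constant $C_2$, this yields

$$\Delta(\bar w)\le\frac{r^2}{16\kappa}+\Lambda^{C_2}\Big(\mathcal E+\frac\kappa m\Big).\tag{15}$$

*Restarts and cost.* The first epoch satisfies $\|w_0-w^\star\|\le r$ by Lemma 1. If the algorithm continues after an epoch, then (15) gives $\Delta(\bar w)\le r^2/(8\kappa)$. By (2), $\|\bar w-w^\star\|\le r/2$, as the next epoch requires. When the algorithm stops, (15) gives the stated bound.

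The total failure probability is at most $m^Ce^{-c\Lambda}$, which is below $\delta$ for large $C_0$.

All iterates and gradients lie in the span of the data, and coordinates for this span can be computed from the kernel matrix. The vectors $\Phi_t$ then have dimension $O(m^2)$. The numbers of turns and monitors are polynomial in $m$, which gives the stated cost. $\square$

We do not know whether a polynomial-time algorithm can remove the logarithmic factors in Theorem 3, or attain the same rate against an adversary who is not blind.
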